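# Semiparametric Deconvolution without a Panel: Minimax Rates under Spatially Continuous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a cross-sectional error component model with independent Normal noise, an ordinary smooth target density can be learned only at logarithmic rates. We show that the rates become polynomial when the units are scattered at random over a cube of volume $n$ in $\mathbb R^d$ and the noise is a spatially continuous, weakly dependent, symmetric random field. The law of the noise is otherwise unknown. Suppose the noise has Hölder exponent $\nu\le1$ in sixth mean. Suppose the target is ordinary smooth of order $\delta>1$, with four moments and a zero-free characteristic function whose logarithmic derivative is bounded. For sufficiently wide classes of this kind, the minimax mean integrated squared error has exact order
$$n^{-(2\delta-1)/(4\delta+1+d/\nu)}+n^{-4/(4+d/\nu)}.$$
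The lower bound already holds for stationary Normal noise. The upper bound holds for residuals from a split-sample, root-$n$ regression. With a known Matérn covariance of smoothness $\nu<1$, only the first term remains. The same noise observed on a regular grid permits only logarithmic rates.

**Keywords:** Error Component, Ordinary Smooth, Minimax Rate, Spatial Data.

**JEL Classification No.:** C14, C21.

## 1 Introduction

Deconvolution recovers the density of $u$ from observations on $\varepsilon=u+v$, where the noise $v$ is independent of $u$. When the noise terms are independent and Normal, the best rates for densities of finite smoothness are powers of $\ln n$, even if the variance is known (Carroll and Hall, 1988; Fan, 1991). Meister (2006) allows an unknown variance when the target is *ordinary smooth*, meaning that its characteristic function decays like $|\tau|^{-\delta}$.

In econometrics, $\varepsilon$ is often the composed error of a regression. Horowitz and Markatou (1996) recover both component densities from a panel. Horrace and Parmeter (2008) ask how much of this survives in a single cross-section, and carry Meister's estimator over to regression residuals. Up to powers of $\ln\ln n$, their bound on the mean integrated squared error (MISE) is $(\ln n)^{1/2-\delta}$ for $\delta<5/2$ and $(\ln n)^{-2}$ otherwise. Giving up the panel thus appears to require both a parametric noise law and a logarithmic rate.

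This paper shows that neither is required when locations are recorded and the noise varies continuously in space. We hold the number of units per unit of volume fixed. A typical unit therefore has no close neighbor, and its noise cannot be smoothed away. However, about $nr^d$ pairs fall within distance $r$ of each other by chance, and the members of such a pair receive almost the same noise. These rare pairs form an approximate two-period panel inside the cross-section.

Our main result determines how much can be learned. Let $\nu$ be the Hölder exponent of the noise and put $\theta=d/\nu$. Under the conditions of Section 3, the minimax MISE has order
$$R_n=n^{-(2\delta-1)/(4\delta+1+\theta)}+n^{-4/(4+\theta)}\tag{1}$$
for every $d\ge1$, $0<\nu\le1$ and $\delta>1$, with no logarithmic gap. An explicit estimator based on pairs attains this rate for symmetric noise of unknown law. Neither larger groups of neighbors nor knowledge that the noise is Normal can improve it.

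A natural application is a cross-section of farms, in which $u$ is managerial efficiency and $v$ reflects weather and soil. Spatial continuity is a substantive restriction, since any spatially independent part of the noise would be counted as part of $u$. Our results do not improve the rates for independent noise.

Section 2 reviews earlier work. Section 3 presents the model, the estimator and the theorems. Section 4 works through examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Deconvolution with an Unknown Noise Law – The State of the Art

Independent Normal noise of unknown variance is studied by Matias (2002), Butucea and Matias (2005) and Meister (2006). Schwarz and Van Bellegem (2010) and Kneip, Simar and Van Keilegom (2015) use support restrictions for identification. Butucea, Matias and Pouet (2008) treat stable noise of unknown index. Where these papers give rates for targets of finite smoothness, the rates are logarithmic. Delaigle and Hall (2016) allow unknown symmetric noise, but require a target with no symmetric component. For dependent observations, Kulik (2008) finds that the usual kernel estimator keeps its logarithmic rate under supersmooth noise.

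With exact replicates, differences reveal the modulus of the idiosyncratic characteristic function (Horowitz and Markatou, 1996; Delaigle, Hall and Meister, 2008). The identity of Kotlarski (1967) also gives its phase (Li and Vuong, 1998; Comte and Kappus, 2015). Our estimator uses a symmetrized form of that identity.

The closest work treats neighbors as approximate replicates. Chang, Delaigle, Hall and Tang (2018) estimate a symmetric error density from neighboring high-frequency observations of a continuous process. Müller, Schick and Wefelmeyer (2003) estimate a regression error variance from close pairs. Shen, Gao, Witten and Han (2020) find the minimax rate for that variance, with a lower bound that splits the sample into connected groups. We borrow both the close-pair variance estimator and this splitting. Tang, Zhang and Banerjee (2021) study the variance of the independent component in a Normal Matérn model.

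In those four papers the design becomes dense in a fixed region. To our knowledge, the rate for the whole density on an expanding region has not been obtained. The main difficulty is the phase of the characteristic function, which determines the first term in (1).

## 3 The convolution problem

We observe $(y_j,x_j,s_j)$ from the model
$$y_j=m(x_j;\beta)+\varepsilon_j,\qquad \varepsilon_j=u_j+v(s_j),\qquad j=1,\dots,n,\tag{2}$$
where $s_j\in\mathbb R^d$ is the site of unit $j$. Fix $\delta>1$, $0<\nu\le1$, $L\ge1$ and $0<C_1<C_2$, and recall that $\theta=d/\nu$.

**Assumption 3.1** *The sites are i.i.d. on $[0,n^{1/d}]^d$, with a density between $1/(Ln)$ and $L/n$, and are independent of the field $v$. The $u_j$ are i.i.d. and are independent of the sites, covariates and field taken together.*

**Assumption 3.2** *The field $v$ is jointly measurable, has the same law as $-v$, and satisfies*
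$$Ev(s)^6\le L,\qquad E|v(s)-v(s')|^6\le L|s-s'|^{6\nu}.$$
*In addition, one of the following holds.*

*(a) The field is Normal and $|\mathrm{Cov}(v(s),v(s'))|\le L(1+|s-s'|)^{-d-1}$.*

*(b) For any two sets of at most two points, at distance $t$ from each other, the strong mixing coefficient between the values of $v$ on the two sets is at most $L(1+t)^{-3d-3}$.*

**Assumption 3.3** *The density $f_u$ has $Eu=0$ and $Eu^4\le L$. For all $\tau$, its characteristic function satisfies*
$$C_1(1+|\tau|)^{-\delta}\le|h_u(\tau)|\le C_2(1+|\tau|)^{-\delta},\qquad |h_u'(\tau)|\le C_2(1+|\tau|)^{-\delta}.$$

Call these classes $\mathcal F_v$ and $\mathcal F_u$. The noise need not be stationary. For large $L$, Assumption 3.2 covers a Normal Matérn field of smoothness $\nu<1$. With $\nu=1$, it covers Matérn fields of smoothness above one.

Assumption 3.3 is stronger than the condition of Horrace and Parmeter (2008). It excludes zeros at low frequencies and adds the moment and derivative bounds. Laplace densities, centered Gamma densities of shape above one, and their convolutions satisfy it. The target need not be symmetric.

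We reserve $J=\{j:j>n/2\}$ for deconvolution.

**Assumption 3.4** *The estimator $\hat\beta$ uses only observations outside $J$. The residuals $\hat\varepsilon_j=y_j-m(x_j;\hat\beta)$ satisfy $E\eta^4\le L/n^2$, where $\eta=\max_{j\in J}|\hat\varepsilon_j-\varepsilon_j|$.*

This is a moment form of root-$n$ consistency. The bound holds, for large $L$, if $m$ is uniformly Lipschitz in $\beta$ and $E|\hat\beta-\beta|^4=O(n^{-2})$.

To construct the estimator, take $0<r\le1$ and divide the cube into $\lceil n^{1/d}/r\rceil^d$ congruent cubic cells. In each cell containing at least two sites from $J$, pair the two with the lowest indices. For a pair $p=(i,j)$, put
$$D_p=\hat\varepsilon_i-\hat\varepsilon_j,\qquad S_p=(\hat\varepsilon_i+\hat\varepsilon_j)/2.$$
Let $\langle\cdot\rangle$ denote the average over pairs, taken to be zero if there are none. Define
$$\hat A(\tau)=\langle\cos\tau D_p\rangle,\qquad \hat B(\tau)=\langle S_p\cos\tau D_p\rangle,\qquad \hat V_r=\tfrac12\langle D_p^2\rangle.$$

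With $r_*=n^{-1/(4\nu+d)}$, we estimate $\sigma_u^2=Eu^2$ and the noise variance $\sigma^2=Ev(s_1)^2$ by
$$\hat\sigma_u^2=\min(\hat V_{r_*},L^{1/2}),\qquad \hat\sigma^2=\frac1{|J|}\sum_{j\in J}\hat\varepsilon_j^2-\hat\sigma_u^2.\tag{3}$$

Write $h_u=|h_u|e^{i\phi}$, with $\phi$ continuous and $\phi(0)=0$. For exact replicates, $\hat A$ would estimate $|h_u|^2$ and $\hat B/\hat A$ would estimate $\phi'$. Inexact replication attenuates $\hat A$, so we need a correction factor. For $\tau\ge0$, let

- $\hat\kappa(\tau)$ be the point of $[\frac12,1]$ closest to $1-\tau^2(\hat V_r-\hat\sigma_u^2)$;
- $\tilde A(\tau)$ be the point of $[\frac14C_1^2(1+\tau)^{-2\delta},\,2C_2^2(1+\tau)^{-2\delta}]$ closest to $\hat A(\tau)$.

Then set
$$\hat h_r(\tau)=\left(\frac{\tilde A(\tau)}{\hat\kappa(\tau)}\right)^{1/2}\exp\left(i\int_0^\tau\frac{\hat B(t)}{\tilde A(t)}\,dt\right).\tag{4}$$

The cell size changes with the frequency. Put $K_n=n^{1/(4\delta+1+\theta)}$. For each $T=1,2,4,\dots$ not exceeding $K_n$, put
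$$r_T=(T^{4\delta-5}/n)^{1/(6\nu+d)}\le1.$$
Let $\hat h_u=\hat h_{r_1}$ on $[0,1]$, and $\hat h_u=\hat h_{r_T}$ on $(T/2,T]$ for $T\ge2$. Set $\hat h_u=0$ beyond the last block, and extend it to negative $\tau$ by conjugation. Our estimator is
$$\hat f_u(z)=\frac1{2\pi}\int e^{-i\tau z}\hat h_u(\tau)\,d\tau.\tag{5}$$

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants depending only on $d,\nu,\delta,L,C_1,C_2$. The first two lemmas give the upper bound.

**Lemma 3.1** *Under Assumptions 3.1–3.4,*
$$E(\hat\sigma_u^2-\sigma_u^2)^2+E(\hat\sigma^2-\sigma^2)^2\le Cn^{-4/(4+\theta)}.$$

**Lemma 3.2** *Under Assumptions 3.1–3.4, for $T\ge1$, $0\le\tau\le T$ and $0<r\le1$,*
$$E\left|\frac{\hat h_r(\tau)}{h_u(\tau)}-1\right|^2\le C\left(\frac{T^{4\delta+1}}{nr^d}+T^6r^{6\nu}+T^4n^{-4/(4+\theta)}\right).$$

The first term is sampling error. Dividing by $|h_u|^2$ contributes $T^{4\delta}$. Integrating the phase contributes only one more power of $T$, because errors at different frequencies partly cancel. The second term comes from inexact replication, and the third from the unknown variance.

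For the lower bounds the classes must be wide enough. We call them *wide* if $C_1$ is below, and $C_2$ and $L$ are above, thresholds depending only on $\delta$. In all lower bounds the pairs $(s_j,\varepsilon_j)$ are observed directly. Random sites may have any known density allowed by Assumption 3.1. Write $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance between two laws of the sample.

**Lemma 3.3** *Let the classes be wide. For all large $K$ and $0<\lambda\le1$, there are $f_0,f_1\in\mathcal F_u$ whose characteristic functions have the same modulus, and a stationary Normal field in $\mathcal F_v$, such that*
$$\|f_1-f_0\|_{L_2}^2\ge c\lambda^2K^{1-2\delta},\qquad H^2\le C\lambda^2nK^{-4\delta-1-\theta}.$$

**Lemma 3.4** *Let the classes be wide and $\delta>5/2$. There are two models in $\mathcal F_u\times\mathcal F_v$, both with stationary Normal noise, for which $H^2\le1/4$. Their target densities (in $L_2$) and their noise variances each differ by at least $cn^{-2/(4+\theta)}$.*

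Lemma 3.3 accounts for all the information in the sample, including groups of neighbors of every size. Together the four lemmas give the main result.

**Theorem 3.1** *Let $d\ge1$, $0<\nu\le1$ and $\delta>1$.*

*(a) Uniformly over models satisfying Assumptions 3.1–3.4, the estimator (5) has $E\|\hat f_u-f_u\|_{L_2}^2\le CR_n$.*

*(b) If the classes are wide, every estimator $\tilde f$ has*
$$\sup_{v\in\mathcal F_v}\ \sup_{f_u\in\mathcal F_u}E\|\tilde f-f_u\|_{L_2}^2\ge cR_n.$$
*This remains true if $v$ is restricted to stationary Normal fields.*

*(c) If the classes are wide and $\delta>5/2$, the minimax mean squared error for $\sigma^2$ has order $n^{-4/(4+\theta)}$, and (3) attains it.*

Thus assuming Normality does not improve the minimax rate. The next theorem shows what is gained by knowing the covariance, and what is lost when the sites are regularly spaced.

**Theorem 3.2** *Let the classes be wide and $\nu<1$. Fix a known stationary Normal field $v\in\mathcal F_v$ whose spectral density is at least a positive multiple of $(1+|\omega|)^{-2\nu-d}$, such as a Matérn field of smoothness $\nu$. Constants may now depend on this field.*

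*(a) Under Assumptions 3.1 and 3.4, the minimax MISE over $\mathcal F_u$ has order $n^{-(2\delta-1)/(4\delta+1+\theta)}$ for every $\delta>1$.*

*(b) If instead the sites are any $n$ distinct points of $\mathbb Z^d$, the minimax MISE is at least $c(\ln n)^{1/2-\delta}$. The same bound holds for independent Normal noise of fixed positive variance.*

By part (b), the polynomial rate does not come from our smaller target class, nor from correlation alone. It requires close pairs.

## 4 Properties of the estimator in examples

The table gives the exponent $\rho$ for which the minimax MISE in Theorem 3.1 has order $n^{-\rho}$. The targets are the Laplace density and the convolution of two Laplace densities, which Horrace and Parmeter (2008) use in their simulations. The entries are asymptotic; we report no simulations.

| Sites and noise class | $\theta$ | Laplace ($\delta=2$) | Convolved Laplace ($\delta=4$) |
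|---|---|---|---|
| Line, $\nu=1$ | 1 | 3/10 | 7/18 |
| Plane, $\nu=1$ | 2 | 3/11 | 7/19 |
| Plane, $\nu=1/2$ (exponential covariance) | 4 | 3/13 | 1/3 |
| Plane, $\nu=1/8$ | 16 | 3/25 | 1/5 |

The second term of (1) dominates exactly when
$$\theta>4\quad\text{and}\quad\delta>\frac{5\theta+8}{2\theta-8}.$$
In the table this happens only in the last entry, where a known Matérn covariance would raise the exponent from $1/5$ to $7/33$. For the exponential covariance in the plane, ignorance of the noise law has no effect on the rate, whatever the value of $\delta$.

As the noise becomes rougher, $\theta\to\infty$ and the threshold falls to $5/2$. This is the point at which the rates of Meister (2006) and Horrace and Parmeter (2008) change form.

Horrace and Parmeter also report that their variance estimate is often zero. In our model, Lemma 3.1 and Chebyshev's inequality give $P(\hat\sigma^2\le0)\le C\sigma^{-4}n^{-4/(4+\theta)}$ whenever $\sigma>0$.

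## 5 Conclusions

A randomly scattered cross-section with spatially continuous noise contains enough approximate replication for deconvolution at a polynomial rate. We have found the exact minimax rate under Assumptions 3.1–3.4 and shown that close pairs suffice to attain it.

Three questions remain open. The estimator uses $\delta$, $\nu$, $C_1$ and $C_2$, and we have not studied adaptation to them. Symmetry of the noise removes a bias from the estimated phase, and the optimal rate without symmetry may be slower. Finally, our lower bounds do not cover designs that become dense as the sample grows.

## Appendix: Proofs of Lemmas and Theorems

### Preliminaries for the upper bounds

Let $\mathcal G$ be generated by the sites, the covariates, the field and the $u_j$ with $j\notin J$. For $j\in J$ we have $\hat\varepsilon_j=u_j+w_j$, where $w_j$ is $\mathcal G$-measurable and $|w_j-v(s_j)|\le\eta$. The pairs are disjoint, so the vectors $(D_p,S_p)$ are independent given $\mathcal G$.

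For $p=(i,j)$ write $\Delta_pw=w_i-w_j$ and $\bar w_p=(w_i+w_j)/2$, and define $\Delta_pv$ and $\bar v_p$ likewise. Put $q=\frac12\langle(\Delta_pw)^2\rangle$. The pairs are chosen independently of $v$, so
$$q\le\langle(\Delta_pv)^2\rangle+4\eta^2,\qquad E\langle|\Delta_pv|^6\rangle\le Cr^{6\nu},\qquad E\langle\bar w_p^2\rangle\le C.\tag{6}$$

There are of order $n/r^d$ cells, and each yields a pair with probability of order $r^{2d}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so these events have nonpositive covariances. The number $N$ of pairs therefore has mean of order $nr^d$ and variance at most its mean. For a small constant $c_0$, the event $\mathcal N=\{N\ge c_0nr^d\}$ satisfies
$$P(\mathcal N^c)\le C/(nr^d).\tag{7}$$

Let $t_{pp'}$ be the distance between the cells of $p$ and $p'$. The same covariance property gives
$$E\sum_{p,p'}(1+t_{pp'})^{-d-1}\le Cnr^d(1+r^{2d}r^{-d})\le Cnr^d.$$

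Now let $\xi_p$ be one of $\bar v_p\cos\tau\Delta_pv$, $\cos\tau\Delta_pv$ and $(\Delta_pv)^2$, taking $\tau=0$ in the last case. Given the sites $s$,
$$|\mathrm{Cov}(\xi_p,\xi_{p'}\mid s)|\le C(1+\tau)^2(1+t_{pp'})^{-d-1}.$$
Under Assumption 3.2(a), this follows from the standard inequality for jointly Normal vectors,
$$|\mathrm{Cov}(F(X),G(Y))|\le\sum_{i,j}|\mathrm{Cov}(X_i,Y_j)|\,\|\partial_iF(X)\|_2\|\partial_jG(Y)\|_2.$$
Under 3.2(b), it follows from the inequality $|\mathrm{Cov}(\xi,\xi')|\le C\alpha_{\rm mix}^{1/3}\|\xi\|_3\|\xi'\|_3$ of Davydov (1968), where $\alpha_{\rm mix}$ is the mixing coefficient. Hence
$$E\big[1_{\mathcal N}\mathrm{Var}(\langle\xi_p\rangle\mid s)\big]\le C(1+\tau)^2/(nr^d).\tag{8}$$

### Proof of Lemma 3.1

The bound on $Eu^4$ gives, when $N>0$,
$$E(\hat V_r\mid\mathcal G)=\sigma_u^2+q,\qquad \mathrm{Var}(\hat V_r\mid\mathcal G)\le C(1+q)/N.\tag{9}$$
Both $\hat\sigma_u^2$ and $\sigma_u^2$ lie in $[0,L^{1/2}]$. By (6), (7) and (9),
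$$E(\hat\sigma_u^2-\sigma_u^2)^2\le C\big((nr_*^d)^{-1}+r_*^{4\nu}+n^{-2}\big)\le Cn^{-4/(4+\theta)}.$$

For $i\ne j$, independence of the sites and the two covariance inequalities above give
$$|\mathrm{Cov}(\varepsilon_i^2,\varepsilon_j^2)|=|\mathrm{Cov}(v(s_i)^2,v(s_j)^2)|\le CE(1+|s_i-s_j|)^{-d-1}\le C/n.$$
The average of $\varepsilon_j^2$ over $J$ thus estimates $\sigma_u^2+\sigma^2$ with mean squared error at most $C/n$. Replacing errors by residuals changes this average by at most $\eta^2+2\eta|J|^{-1}\sum_J|\varepsilon_j|$. That quantity has second moment at most $C/n$ by the Cauchy–Schwarz inequality. ∎

### Proof of Lemma 3.2

*Step 1: conditional means.* We have $Ee^{it(u_1-u_2)}=|h_u(t)|^2$ and
$$E\big[\tfrac12(u_1+u_2)e^{it(u_1-u_2)}\big]=\mathrm{Im}\big(h_u'(t)\overline{h_u(t)}\big)=|h_u(t)|^2\phi'(t).$$
Both are real. Put $\kappa(t)=\langle\cos t\Delta_pw\rangle$ and $b(t)=\langle\bar w_p\cos t\Delta_pw\rangle$. Then
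$$A:=E(\hat A\mid\mathcal G)=|h_u|^2\kappa,\qquad B:=E(\hat B\mid\mathcal G)=\phi'A+|h_u|^2b.$$
Assumption 3.3 gives $|\phi'|\le C$. Since $\delta>1$, it also gives $\|f_u\|_\infty\le C$.

Let $\mathcal E=\mathcal N\cap\{T^2q\le\frac12\}$, an event in $\mathcal G$. On it, $\frac12\le\kappa\le1$ throughout $[0,T]$. The ratio $|\hat h_r/h_u|$ is always bounded, so $\mathcal E^c$ contributes at most $CP(\mathcal E^c)$ to the risk. In Steps 2 and 3 we work on $\mathcal E$.

*Step 2: linearization.* Put
$$\alpha=\frac{\hat A-A}{A},\qquad Z=\frac{\hat B-B-\phi'(\hat A-A)}{A},\qquad \zeta=\frac{\hat B-\phi'\hat A}{A}=Z+\frac b\kappa.$$
The truncation interval contains $[A/2,2A]$. Hence $|\tilde A-A|\le|\alpha|A$ and $|\hat A-\tilde A|\le2\alpha^2A$. Also $A/\tilde A\le C$. It follows that
$$\left|\frac{\hat B}{\tilde A}-\phi'-\zeta\right|=\left|\zeta\,\frac{A-\tilde A}{\tilde A}+\phi'\,\frac{\hat A-\tilde A}{\tilde A}\right|\le C(\zeta^2+\alpha^2).$$
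For the modulus, $|\hat h_r/h_u|^2=(\tilde A/A)(\kappa/\hat\kappa)$. Using $|e^{ix}-1|\le\min(2,|x|)$ and $\min(1,|x|)^2\le|x|$, we obtain
$$\left|\frac{\hat h_r(\tau)}{h_u(\tau)}-1\right|^2\le C\left[\alpha(\tau)^2+(\hat\kappa(\tau)-\kappa(\tau))^2+\Big(\int_0^\tau Z\Big)^2+\int_0^T(\alpha^2+Z^2+Tb^2)\right].\tag{10}$$

*Step 3: stochastic terms.* Let $W=1+\langle\bar w_p^2\rangle$. Conditional independence gives
$$E(\alpha(t)^2+Z(t)^2\mid\mathcal G)\le CT^{4\delta}W/N,\qquad 0\le t\le T.$$

The integral $\int_0^\tau Z$ is the conditionally centered average of $S_pF_1(D_p)-F_2(D_p)$, where
$$F_1(y)=\int_0^\tau\frac{\cos ty}{A(t)}\,dt,\qquad F_2(y)=\int_0^\tau\frac{\phi'(t)\cos ty}{A(t)}\,dt.$$
These functions are $\mathcal G$-measurable. Plancherel's theorem gives $\|F_l\|_{L_2}^2\le CT^{4\delta+1}$.

For $p=(i,j)$, integrating first over $u_j$ shows that
$$E[(1+u_i^2)F_l(D_p)^2\mid\mathcal G]\le(1+\sigma_u^2)\|f_u\|_\infty\|F_l\|_{L_2}^2.$$
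The same holds with $i$ and $j$ exchanged. Therefore
$$E\Big[\Big(\int_0^\tau Z\Big)^2\Bigm|\mathcal G\Big]\le CT^{4\delta+1}W/N.$$

Next, $b(t)$ differs from $\langle\bar v_p\cos t\Delta_pv\rangle$ by at most $\eta(1+2T\langle|\bar v_p|\rangle)$. By symmetry of $v$, the latter average has mean zero given the sites. So (8) and Assumption 3.4 give $E[1_{\mathcal E}b(t)^2]\le CT^2/(nr^d)$.

Substitute these bounds in (10), and use $EW\le C$ and $4\le4\delta+1$. This yields
$$E\left|\frac{\hat h_r(\tau)}{h_u(\tau)}-1\right|^2\le C\left[\frac{T^{4\delta+1}}{nr^d}+P(\mathcal E^c)+E\,1_{\mathcal E}(\hat\kappa(\tau)-\kappa(\tau))^2\right].\tag{11}$$
So far we have used only that $\hat\kappa$ takes values in $[\frac12,1]$.

*Step 4: the correction factor.* By (6), (7) and Markov's inequality,
$$P(\mathcal E^c)\le C\big((nr^d)^{-1}+T^6r^{6\nu}+T^4n^{-2}\big).$$
Since $|\cos x-1+x^2/2|\le|x|^3$, on $\mathcal E$ we have
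$$|\hat\kappa-\kappa|\le CT^3\langle|\Delta_pv|^3\rangle+C\min(1,T^3\eta^3)+T^2|\hat V_r-\sigma_u^2-q|+T^2|\hat\sigma_u^2-\sigma_u^2|.$$
Square this and note that $\min(1,T^3\eta^3)^2\le T^4\eta^4$. Then (6), (9) and Lemma 3.1 bound the last term of (11) as required. ∎

### Preliminaries for the lower bounds

We use three standard properties of $H^2$. It is subadditive over independent blocks. It cannot increase when the same independent noise is added under both hypotheses. It equals the average of its conditional values given the sites.

Below, $M$ denotes constants depending only on $\delta$, $d$ and $L$. In particular, $M$ does not depend on the range $r_0$ introduced shortly, whereas $c$ and $C$ may.

*A base density.* Let $g(x)=(1+x^2)^{-4}$. The density proportional to $g$ has characteristic function $e^{-|\tau|}(1+|\tau|+2\tau^2/5+|\tau|^3/15)$. Let $f_0$ be its equal mixture with the density whose characteristic function is $(1+\tau^2)^{-\delta/2}$, that of a difference of independent Gamma variables.

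Then $f_0\ge g/M$ and $h_0\ge(1+|\tau|)^{-\delta}/M$. Also $|h_0^{(l)}|\le M(1+|\tau|)^{-\delta}$ for $l\le4$, and for $l\le8$ when $|\tau|\ge1$. We take "wide" to mean that $f_0$ satisfies each inequality of Assumption 3.3 with a factor of four to spare.

We need the following perturbation fact. Suppose a Hermitian function vanishes on $[-K,K]$, and its derivatives of orders $0,\dots,8$ are at most $C|\tau|^{-\delta}$ in modulus. Integration by parts shows that its inverse Fourier transform $e$ is real and satisfies
$$|e|\le CK^{1-\delta}g,\qquad \int x^le(x)\,dx=0\quad(0\le l\le4).\tag{12}$$
For large $K$, adding $e$ to a density bounded below by $g/M$ therefore gives a density with the same first four moments.

*A Hellinger bound.* Let $f\ge g/M$ and $f_1$ be densities with four moments and characteristic functions $h$ and $h_1$. Let $X$ be a centered Normal vector in $\mathbb R^k$. Suppose $Q(a)=\mathrm{Var}(a\cdot X)$ is at most one on $[-1,1]^k$. Put
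$$G(a)=\max_{\gamma\in\{0,\dots,4\}^k}\Big|\partial^\gamma\Big(\prod_jh_1(a_j)-\prod_jh(a_j)\Big)\Big|.$$
Let $p$ and $p_1$ be the densities obtained by adding $X$ to samples from $f^{\otimes k}$ and $f_1^{\otimes k}$. We claim that
$$H^2(p,p_1)\le M^k\int G(a)^2e^{-Q(a)/2}\,da.\tag{13}$$

Indeed, $g(x-y)\ge g(x)g(y)/16$, and Jensen's inequality gives $E\prod_jg(X_j)\ge e^{-4k}$. Hence $p(x)\ge M^{-k}\prod_jg(x_j)$. By Plancherel's theorem,
$$H^2\le\int\frac{(p_1-p)^2}{p}\le M^k\int\Big|\prod_j(1-\partial_j^2)^2\Big[\Big(\prod_jh_1(a_j)-\prod_jh(a_j)\Big)e^{-Q(a)/2}\Big]\Big|^2da.$$
On the complex unit polydisc centered at $a$, we have $|e^{-Q/2}|\le e^{1-Q(a)/4}$. Cauchy's estimate thus bounds each required derivative of $e^{-Q/2}$ by $24^ke^{1-Q(a)/4}$. Leibniz's rule gives (13).

*A Normal field.* Let $\varrho$ be the self-convolution of a smooth, even, nonnegative function supported in the ball of radius $1/2$, normalized so that $\varrho(0)=1$. It is a correlation function that vanishes for $|z|\ge1$, and $1-\varrho(z)\le C\min(1,|z|^2)$. Its Fourier transform $\hat\varrho$ is nonnegative, rapidly decreasing and positive at zero.

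Define $\mu$ and $\Lambda$ as follows.

- If $\nu<1$, put $\mu=\nu$ and $\Lambda(r)=r^{2\nu}$.
- If $\nu=1$, choose $\mu>1$ with $2\delta+d/\mu>3$, and put $\Lambda(r)=r^{2\mu}+K^{-2}(Kr-1)_+$.

In both cases $2\delta+d/\mu>3$, $\Lambda(r)\ge r^{2\mu}$ and $K^2\Lambda(r)\ge Kr^\nu-1$. Hence, for $0<x\le1$ and real $t$,
$$\int_{\mathbb R^d}e^{-xK^2\Lambda(|z|)}dz\le C(xK)^{-\theta},\qquad \int_{|z|\le1}e^{-xt^2\Lambda(|z|)}dz\le Cx^{-d/(2\mu)}(1+|t|)^{-d/\mu}.\tag{14}$$

For small constants $r_0,c_1\le1$, let $v^\circ$ be the centered stationary Normal field with covariance
$$c_1\int_0^{r_0}\varrho(z/r)\,d\Lambda(r).$$
Its increments have variance at most $Cc_1\int_0^{r_0}\min(1,|z|^2/r^2)\,d\Lambda(r)\le Cc_1|z|^{2\nu}$, uniformly in $K$. For small $c_1$, the field has variance at most one and lies in $\mathcal F_v$ with room to spare.

Its spectral density is a multiple of $c_1\int_0^{r_0}r^d\hat\varrho(r\omega)\,d\Lambda(r)$. This is at least $c(1+|\omega|)^{-2\mu-d}$. When $\nu<1$, it is also at most $Cc_1(1+|\omega|)^{-2\nu-d}$.

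Let $\ell_j$ be the smaller of $r_0$ and the distance from $s_j$ to its nearest neighbor. For $r\le\ell_j$, row $j$ of the positive semidefinite matrix $[\varrho((s_i-s_j)/r)]$ vanishes off the diagonal. Therefore
$$\mathrm{Var}\Big(\sum_ja_jv^\circ(s_j)\Big)\ge c_1\sum_ja_j^2\Lambda(\ell_j).\tag{15}$$

If $k$ sites lie in a ball of radius $k$, we also have
$$\mathrm{Var}\Big(\sum_{j\le k}a_jv^\circ(s_j)\Big)\ge ck^{-d}\Big(\sum_{j\le k}a_j\Big)^2.\tag{16}$$
To see this, translate and dilate a fixed smooth, compactly supported function to obtain $F$ equal to one on the ball. Then $\int|\hat F|^2(1+|\omega|)^{2\mu+d}d\omega\le Ck^d$. Write $\sum_ja_j=\sum_ja_jF(s_j)$ by Fourier inversion, and apply the Cauchy–Schwarz inequality with the spectral density as weight.

### Proof of Lemma 3.3

Fix a smooth, odd, nonzero function $\psi$, supported in $1\le|t|\le2$, with $|\psi|\le1$. Define $f_1$ by
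$$h_1(\tau)=h_0(\tau)e^{i\lambda\psi(\tau/K)}.$$
By (12), $f_1\in\mathcal F_u$ for large $K$. Plancherel's theorem gives $\|f_1-f_0\|_{L_2}^2\ge c\lambda^2K^{1-2\delta}$. We use the noise $v^\circ$ under both hypotheses.

*Step 1: one component.* Join two sites when their distance is less than $r_0$. Given the sites, observations in different connected components are independent.

Consider a component of $k$ sites. Dividing its noise covariance by $k^2$ can only increase $H^2$, and makes (13) applicable. Put
$$z=\sum_ja_j,\qquad \Psi(a)=\sum_j\psi(a_j/K).$$
The difference of the two product characteristic functions is $(e^{i\lambda\Psi(a)}-1)\prod_jh_0(a_j)$. It vanishes, together with its derivatives, unless $\max_j|a_j|\ge K$. Each required derivative of $e^{i\lambda\Psi}$ of positive order is at most $M^k\lambda/K$.

By (13), (15) and (16), the component's squared Hellinger distance is at most
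$$\lambda^2M^k\int_{\max|a_j|\ge K}(\Psi^2+K^{-2})\prod_j(1+|a_j|)^{-2\delta}\exp\Big(-x_kz^2-x_k\sum_ja_j^2\Lambda(\ell_j)\Big)da,\tag{17}$$
where $x_k=ck^{-d-2}\le1$. We bound the sum over components by the sum of (17) over all connected subsets of sites, with each $\ell_j$ computed within the subset.

*Step 2: averaging over sites.* Let $k\ge3$. By exchangeability, at the cost of a factor $k^3$ we may restrict the integral to
$$|a_1|\ge|a_2|\ge|a_3|\ge|a_j|\quad(j>3).$$
In particular, $|a_1|\ge K$.

Let $e_1$ be the edge from site 1 to its nearest neighbor. At least one of sites 2 and 3 is not on $e_1$. Let $e_2$ be the edge from such a site to its nearest neighbor. Then
$$\sum_ja_j^2\Lambda(\ell_j)\ge K^2\Lambda(|e_1|)+a_3^2\Lambda(|e_2|).$$
The two edges are distinct, so some spanning tree of the connected subset contains both.

We now count trees, as is usual for random geometric graphs (Penrose, 2003). By Cayley's formula, there are at most $k^k\le e^kk!$ labeled trees with two marked edges. For each tree, bound the densities of $k-1$ sites by $L/n$ and integrate over the edge vectors. The marked edges are handled by (14), and each other edge contributes at most $(2r_0)^d$. This gives
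$$\binom nkE\Big[1\{s_1,\dots,s_k\text{ connected}\}\,e^{-x_k\sum_ja_j^2\Lambda(\ell_j)}\Big]\le Cnk^C(Mr_0^d)^kK^{-\theta}(1+|a_3|)^{-d/\mu}.\tag{18}$$

*Step 3: integrating over frequencies.* Because $\psi$ is odd and Lipschitz, the contributions of the two largest frequencies nearly cancel:
$$|\Psi(a)|\le\frac CK\Big(|a_1+a_2|+\sum_{j\ge3}|a_j|\Big)\le\frac CK(|z|+2k|a_3|).$$
Thus
$$\Psi^2+K^{-2}\le Ck^2K^{-2}(1+|z|)^2(1+|a_3|)^2.$$
Also $(1+|a_1|)^{-2\delta}\le K^{-2\delta}$, and $K\le|a_1|\le k(1+|z|)(1+|a_2|)$.

Replace the variable $a_1$ by $z$. The remaining integrals are bounded as follows.

- The last inequality restricts $a_2$, whose integral is at most $C\{k(1+|z|)/K\}^{2\delta-1}$.
- Including the factor from (18), the integral over $a_3$ is at most $\int(1+|t|)^{2-2\delta-d/\mu}dt$. This is finite because $2\delta+d/\mu>3$.
- The integral over $z$ is at most $\int(1+|z|)^{2\delta+1}e^{-x_kz^2}dz\le Ck^C$.
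- Each other coordinate contributes at most $M$.

The powers of $K$ multiply to $K^{-\theta}K^{-2}K^{-2\delta}K^{1-2\delta}$. Components of size $k$ therefore contribute at most
$$C\lambda^2nk^C(Mr_0^d)^kK^{-4\delta-1-\theta}.$$
For $k=2$, the same calculation applies with $a_3$ and $e_2$ omitted. For $k=1$, (17) gives a total of at most $C\lambda^2ne^{-cK^2}$.

Since $M$ does not depend on $r_0$, we may fix $r_0$ with $Mr_0^d\le\frac12$. Summing over $k$ completes the proof. ∎

### Proof of Lemma 3.4

Put $K=n^{1/(4+\theta)}$, $r=K^{-1/\nu}$ and $\varsigma=\lambda/K$, where $\lambda\le\frac12$ is a small constant. Let $v^\dagger$ be a centered Normal field, independent of $v^\circ$, with covariance $\varsigma^2\varrho(z/r)$. Its increments have variance at most $C\lambda^2|z|^{2\nu}$. Hence $v^\circ+v^\dagger\in\mathcal F_v$ for small $\lambda$.

Let $f_*$ be the convolution of $f_0$ with $N(0,\varsigma^2)$. It satisfies $f_*\ge g/M$ but is not ordinary smooth, so we restore its high frequencies. Take a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define $f_1$ by
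$$h_1(\tau)=h_*(\tau)+(1-\chi(\tau/K))\,h_0(\tau)\,(1-e^{-\varsigma^2\tau^2/2}).$$
By (12), $f_1$ is a density with the same first four moments as $f_*$. The ratio $h_1/h_0$ lies in $[\frac12,1]$ and has derivative $O(1/K)$. So $f_1\in\mathcal F_u$.

The two models are $(f_0,v^\circ+v^\dagger)$ and $(f_1,v^\circ)$. Their noise variances differ by $\varsigma^2$. Frequencies $|\tau|\le1$ alone give $\|f_1-f_0\|_{L_2}\ge c\varsigma^2$. We compare both models with the intermediate model $(f_*,v^\circ)$.

*First comparison.* Condition on the sites and remove $v^\circ$. Let $\Gamma=[\varrho((s_i-s_j)/r)]$. For $0\le t\le1$, let $p_t$ be the convolution of $f_0^{\otimes n}$ with $N(0,\varsigma^2\{(1-t)I+t\Gamma\})$. Then $p_0$ and $p_1$ are the laws being compared, and
$$\partial_tp_t=\varsigma^2\sum_{i<j}\Gamma_{ij}\,\partial_i\partial_jp_t.$$

Let $U_j=(f_0'/f_0)(u_j)$ with $u_j\sim f_0$. These variables are independent and centered. Since $\delta>3/2$,
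$$EU_j^2\le C\int|(1-\partial^2)^2(\tau h_0(\tau))|^2d\tau\le C.$$
The score $\partial_tp_t/p_t$ is a conditional expectation of $\varsigma^2\sum_{i<j}\Gamma_{ij}U_iU_j$, whose terms are uncorrelated. Therefore
$$H^2(p_0,p_1)\le\frac14\int_0^1\!\!\int\frac{(\partial_tp_t)^2}{p_t}\,dx\,dt\le C\varsigma^4\sum_{i<j}\Gamma_{ij}^2.$$
The average over sites is at most $C\varsigma^4nr^d=C\lambda^4$.

*Second comparison.* By (15), we may replace $v^\circ$ by independent Normal errors with variances $c_1\Lambda(\ell_j)$. The function $h_1-h_*$ vanishes on $[-K,K]$. Applying (13) to each coordinate gives
$$H^2\le CK^{1-2\delta}\sum_jEe^{-cK^2\Lambda(\ell_j)}.$$
Summing over the possible nearest neighbors and using (14),
$$Ee^{-cK^2\Lambda(\ell_j)}\le e^{-cK^2\Lambda(r_0)}+L\int e^{-cK^2\Lambda(|z|)}dz\le CK^{-\theta}.$$
Hence $H^2\le CnK^{1-2\delta-\theta}=CK^{5-2\delta}$, which tends to zero because $\delta>5/2$.

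For small $\lambda$, the triangle inequality for $H$ finishes the proof. ∎

### Proof of Theorem 3.1

(a) Write $K=K_n$, and put $b_l=l(4\delta+1+\theta)/(l+\theta)$ for $l=4,6$. Then $b_6>b_4>4$ and $R_n=K^{1-2\delta}+K^{-b_4}$.

At $r=r_T$, the first two terms in Lemma 3.2 both equal $(T/K)^{b_6}$. Plancherel's theorem gives
$$E\|\hat f_u-f_u\|_{L_2}^2\le CK^{1-2\delta}+C\sum_TT^{1-2\delta}(T/K)^{b_6}+CK^{-b_4}\sum_TT^{5-2\delta},$$
where the sums run over dyadic $T\le K$.

The second term is $O(K^{-\min(2\delta-1,b_6)})$ unless $2\delta-1=b_6$. In that case it is $O(K^{-b_6}\ln K)=O(K^{-b_4})$. The third term is $O(K^{-b_4})$ if $\delta>5/2$. Otherwise it is $O(K^{5-2\delta-b_4}\ln K)=O(K^{1-2\delta})$, since $b_4>4$.

(b) We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two models have $H^2\le\frac14$ and their parameters are a distance $D$ apart, then every estimator has squared risk at least $cD^2$ under one of them.

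Lemma 3.3, with $K=K_n$ and small $\lambda$, gives the first term of $R_n$. If $\delta\le5/2$, that term is the larger one. If $\delta>5/2$, Lemma 3.4 gives the second term. All fields used are stationary and Normal.

(c) Combine Lemma 3.1 with Lemma 3.4 and the two-point bound. ∎

### Proof of Theorem 3.2

For small $c_1$, the spectral density of $v$ dominates that of $v^\circ$. Thus $v$ has the law of $v^\circ$ plus an independent Normal field.

(a) The lower bound now follows from Lemma 3.3.

For the upper bound, modify (4) in two ways. On the block ending at $T$, use $r=c_2T^{-1/\nu}$ for a small constant $c_2$. Let $\hat\kappa(\tau)$ be the projection onto $[\frac12,1]$ of the known quantity
$$E(\langle\cos\tau\Delta_pv\rangle\mid s)=\big\langle e^{-\tau^2\mathrm{Var}(\Delta_pv\mid s)/2}\big\rangle.$$
Since $|\kappa-\langle\cos\tau\Delta_pv\rangle|\le2T\eta$, (8) gives $E\,1_{\mathcal E}(\hat\kappa-\kappa)^2\le CT^2/(nr^d)$.

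For small $c_2$, the conditional mean of $T^2\langle(\Delta_pv)^2\rangle$ is at most $1/8$. Then (6), (7), (8) and Chebyshev's inequality give $P(\mathcal E^c)\le CT^4/(nr^d)$. By (11), the mean squared relative error on the block is at most $C(T/K_n)^{4\delta+1+\theta}$. Summing over blocks as before gives a MISE of at most $CK_n^{1-2\delta}$.

(b) On the grid, (15) shows that the noise covariance dominates $cI$. The same is true of independent Normal noise. We may therefore replace the noise by independent $N(0,c)$ errors with $c\le1$.

Take the two densities in the proof of Lemma 3.3 with $\lambda=1$. Applying (13) to each coordinate gives $H^2\le Cne^{-cK^2}$. This tends to zero when $K$ is a large multiple of $\sqrt{\ln n}$. The two-point bound then gives a risk of at least $cK^{1-2\delta}\ge c(\ln n)^{1/2-\delta}$. ∎
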